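# Almost Lipschitz Extension into Subdifferential Graphs in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous convex function on a Banach space. We prove that every Lipschitz map from a subset of $[0,1]^d$ into the graph of $\partial f$ extends to the cube, within the graph, with modulus of continuity $O(t\log^\gamma(1/t))$ for any $\gamma>5/4$. The constant depends on neither the space nor the function. The same holds for maximal monotone operators on reflexive spaces. A logarithmic loss is unavoidable for $d\ge2$: in every space containing $\ell_1^n$ uniformly, the conclusion fails for all $\gamma<1/4$. For finite chains joining two points of a subdifferential graph, a variant of the epsilon subdifferential method loses only an absolute constant.

*Keywords:* Subdifferential, maximal monotone operator, Minty theorem, Lipschitz extension, epsilon subdifferential method.

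*2020 Mathematics Subject Classification:* 47H05, 52A41, 46B80, 54C20.

## 1. Introduction

Rockafellar's formula recovers a convex function from finite chains in the graph of its subdifferential. Konstantinov and Zlateva [8] build such chains in any Banach space $X$ by their Epsilon Subdifferential Method (ESM). They bound the total length of the primal steps and the total variation of the *norms* of the subgradients, but not the distances between subgradients. This raises a question about the graph itself. How regular are the curves, and more generally the surfaces, that can be drawn in it through prescribed points?

In a Hilbert space the answer comes from Minty's theorem [11]. The graph is bi-Lipschitz equivalent to the space, so Lipschitz maps into it from subsets of $\mathbb R^d$ have Lipschitz extensions. We show that this survives in every Banach space up to a power of the logarithm, and that such a loss does occur.

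We work with closed monotone sets that are *quasidense* in the sense of Simons (see Section 2). They include the graphs of subdifferentials of all proper lower semicontinuous convex functions and, in reflexive spaces, of all maximal monotone operators. Put

$$\omega_\gamma(t):=t\log^\gamma(e+1/t),\qquad \omega_\gamma(0):=0.$$

**Theorem 1.1.** *Let $X$ be a Banach space and let $M\subset X\times X^*$ be closed, monotone and quasidense. Let $\gamma>5/4$, let $\varnothing\ne A\subset[0,1]^d$, and let $w:A\to M$ be $L$-Lipschitz. Then $w$ has an extension $z:[0,1]^d\to M$ such that*

$$\|z(t)-z(t')\|\le CL\,\omega_\gamma(|t-t'|)\qquad\text{for all }t,t',$$

*where $C$ depends only on $d$ and $\gamma$.*

In particular, the extension is Hölder continuous of every order less than one.

We say that $X$ *contains $\ell_1^n$ uniformly* if for every $n$ it has a subspace 2-isomorphic to $\ell_1^n$. Examples are $\ell_1$, $c_0$, $L_1[0,1]$, $C[0,1]$ and the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$.

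**Theorem 1.2.** *Let the Banach space $X$ contain $\ell_1^n$ uniformly, and let $D=[0,1]^2$. There are a proper lower semicontinuous convex function $f$ on $X$ and a linear map $w:\mathbb R^2\to X\times X^*$, with $w(\partial D)\subset\operatorname{gph}\partial f$, such that no map $z:D\to\operatorname{gph}\partial f$ equal to $w$ on $\partial D$ has modulus of continuity $O(\omega_\gamma)$ with $0\le\gamma<1/4$.*

This graph contains the boundary of a parallelogram but no Lipschitz disc spanning it. It is therefore not bi-Lipschitz equivalent to any convex subset of any normed space.

Two parameters are needed for the logarithmic loss.

**Theorem 1.3.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space, and let $a,b\in\operatorname{gph}\partial f$. For every $n\ge1$ there are points $a=z_0,z_1,\dots,z_n=b$ in $\operatorname{gph}\partial f$ with*

$$\|z_i-z_{i-1}\|\le 1600\,\|a-b\|/n,\qquad i=1,\dots,n.$$

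*Moreover, if $\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\omega(t)/t\to\infty$ as $t\to0$, then $a$ and $b$ are joined by a curve in $\operatorname{gph}\partial f$ with modulus of continuity $O(\omega)$.*

For any chain $z_i=(x_i,p_i)$ in the graph,

$$0\le f(x_n)-f(x_0)-\sum_{i=1}^n\langle p_{i-1},x_i-x_{i-1}\rangle\le\frac12\sum_{i=1}^n\|z_i-z_{i-1}\|^2 .$$

So along a curve that is Hölder of order greater than $1/2$, Rockafellar's sums are Riemann–Stieltjes sums converging to the increment of $f$.

We now place the results among earlier work. In a reflexive space with a suitable equivalent norm, Rockafellar's surjectivity theorem [14] parametrizes a maximal monotone graph continuously, with regularity depending on the norm. In general Banach spaces, De Bernardi and Veselý [3] proved pathwise connectedness of the support points of a bounded closed convex set, in dimension at least two. The closest work known to us is that of De Bernardi [2], who obtained contractibility and continuous extension properties for subdifferential graphs under suitable conditions. Those results are topological. We know of no earlier extension theorem for these graphs with a nearly Lipschitz modulus in every Banach space.

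Theorem 1.1 cannot be obtained from a Lipschitz retraction onto the graph. If a reflexive space has such a retraction for every graph $Y\times Y^\perp$, with $Y$ a closed subspace, then it is isomorphic to a Hilbert space by [9, 10]. These linear graphs say nothing about Theorem 1.2, since every Lipschitz loop in them bounds a Lipschitz disc.

The proof of Theorem 1.1 uses the barycentric argument behind Kirszbraun's theorem, in the spirit of Debrunner and Flor [4] and Minty [12]. That argument controls the duality product, but not the norm. We therefore record every correction needed to return to $M$, and add to the duality product an entropy term for these records. An inequality of Pinsker type then recovers the norm. In Theorem 1.2, the use of a planar Sobolev inequality against an $\ell_1$ structure goes back to Kislyakov [7] and to Naor and Schechtman [13].

We do not determine the critical exponent for $d\ge2$, which lies in $[1/4,5/4]$. Nor do we decide whether Lipschitz discs always exist when $X=L_r$, $1<r<\infty$, $r\ne2$.

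Section 2 contains the preliminaries. Sections 3, 4 and 5 prove the three theorems and are independent of each other.

## 2. Preliminaries and notations

All spaces are real, and $|\cdot|$ is the Euclidean norm. For $z=(x,p)\in Z:=X\times X^*$ set

$$\|z\|^2:=\|x\|^2+\|p\|^2,\qquad q(z):=\langle p,x\rangle,\qquad \rho(z):=q(z)+\tfrac12\|z\|^2 .$$

Then $|q(z)|\le\frac12\|z\|^2$, so $\rho\ge0$. Also $|q(z+z')-q(z)-q(z')|\le\|z\|\|z'\|$.

A set $M\subset Z$ is *monotone* if $q(m-m')\ge0$ for all $m,m'\in M$. It is *quasidense* if

$$\inf_{m\in M}\rho(m-z)=0\qquad\text{for every }z\in Z.$$

The two classes of graphs named in the introduction are closed, monotone and quasidense by [15, Theorems 7.4 and 7.5].

For a compact metric space $B$, let $\mathcal P(B)$ denote its Borel probability measures with the weak* topology. Let $\mathsf q$ be a continuous quadratic form on a Banach space, $b\mapsto y_b$ a continuous map into that space, and $\bar y=\int y_b\,d\theta(b)$ with $\theta\in\mathcal P(B)$. Expanding both sides gives

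$$\int \mathsf q(y-y_b)\,d\theta(b)=\mathsf q(y-\bar y)+\frac12\iint \mathsf q(y_b-y_{b'})\,d\theta(b)\,d\theta(b'). \tag{1}$$

We use the following case of Ky Fan's minimax inequality.

**Theorem 2.1.** (Ky Fan [6]) *Let $H:\mathcal P(B)\times B\to\mathbb R$ be continuous, with $\int H(\theta,b)\,d\theta(b)\le c$ for all $\theta$. Then there is $\theta$ such that $H(\theta,b)\le c$ for all $b\in B$.*

The next lemma replaces the resolvent, which need not exist.

**Lemma 2.2.** *Let $M\subset Z$ be monotone and quasidense, and let $K\subset Z$ be compact. There is $R>0$ such that for every $\varepsilon>0$ some continuous map $h:K\to Z$ satisfies*

$$\|h(z)\|\le R,\qquad \rho(h(z))\le\varepsilon,\qquad \operatorname{dist}(z+h(z),M)<\varepsilon\qquad(z\in K).$$

**Proof.** Let $\delta=\min\{1,\varepsilon,\varepsilon^2/4\}$. Cover $K$ by finitely many open sets $\{z:\rho(m_i-z)<\delta\}$ with $m_i\in M$. Take a subordinate partition of unity $(\lambda_i)$ and put

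$$h(z):=\sum_i\lambda_i(z)m_i-z,\qquad V(z):=\frac12\sum_{i,j}\lambda_i(z)\lambda_j(z)q(m_i-m_j)\ge0.$$

By (1) and the convexity of $\|\cdot\|^2$, we have $\rho(h(z))+V(z)\le\delta$. Both terms are nonnegative, so each is at most $\delta$. Applying (1) again, for every $m\in M$ we get

$$q(z+h(z)-m)=\sum_i\lambda_i(z)q(m_i-m)-V(z)\ge-\delta. \tag{2}$$

Choose $m\in M$ with $\rho(m-z-h(z))<\delta$. Then (2) gives $\|m-z-h(z)\|^2<4\delta\le\varepsilon^2$.

Finally, apply (2) to a fixed $m_0\in M$ and use $\rho(h(z))\le1$. This gives

$$\tfrac12\|h(z)\|^2\le2+\|h(z)\|\|z-m_0\|+\tfrac12\|z-m_0\|^2,$$

which bounds $h$ independently of $\varepsilon$. □

## 3. Proof of Theorem 1.1

The case $L=0$ is trivial. Dilations preserve the hypotheses on $M$, so assume $L=1$. Since $M$ is closed, we may also assume that $A$ is closed. In this section $C$ denotes constants depending only on $d$ and $\gamma$. Put $\delta_j=2^{-j}$ and fix $a_0\in A$.

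We first expand $w$ by scales.

**Lemma 3.1.** *There are disjoint index sets $I_j$, $j\ge1$, with $\#I_j\le C4^{dj}$, vectors $g_k\in Z$ with $\|g_k\|\le1$, and functions $s_k:A\to(0,\infty)$, such that for $a,a'\in A$*

$$w(a)=w(a_0)+\sum_{j\ge1}\sum_{k\in I_j}s_k(a)g_k,\qquad \sum_{k\in I_j}s_k(a)\le C\delta_j, \tag{3}$$

$$|\log s_k(a)-\log s_k(a')|\le3|a-a'|/\delta_j\qquad(k\in I_j). \tag{4}$$

**Proof.** Let $A_0=\{a_0\}$. For $j\ge1$, let $A_j$ be a maximal $\delta_j$-separated subset of $A$. For $b\in A_j$ put

$$\pi^j_b(a):=\frac{e^{-|a-b|/\delta_j}}{\sum_{b'\in A_j}e^{-|a-b'|/\delta_j}}.$$

The function $\log\pi_b^j$ is $2/\delta_j$-Lipschitz. For $j\ge1$ the denominator is at least $e^{-1}$, and a ball of radius $n\delta_j$, $n\ge1$, contains at most $Cn^d$ points of $A_j$. Hence

$$\sum_{b\in A_j}\pi^j_b(a)|a-b|\le C\delta_j. \tag{5}$$

This also holds for $j=0$. In particular, $w_j:=\sum_{b\in A_j}\pi_b^j\,w(b)$ converges to $w$.

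Let $I_j$ consist of the triples $k=(j,b,b')$ with $b\in A_j$, $b'\in A_{j-1}$ and $b\ne b'$. Put

$$s_k:=|b-b'|\,\pi^j_b\,\pi^{j-1}_{b'},\qquad g_k:=\frac{w(b)-w(b')}{|b-b'|}.$$

Then $\sum_{k\in I_j}s_kg_k=w_j-w_{j-1}$, and (4) is immediate. The bound in (3) follows from (5) and the triangle inequality. □

Let $B_0=A$. For $j\ge1$, let $T_j$ be a maximal $\delta_j$-separated subset of

$$\{t\in[0,1]^d:\operatorname{dist}(t,B_{j-1})\ge\delta_j\},$$

and put $B_j=B_{j-1}\cup T_j$. Every point of the cube is within $C\delta_j$ of $B_{j-1}$. Thus $B_\infty=\bigcup_jB_j$ is dense in the cube.

Each point of $T_j$ will also index one new term of the expansion. Let $K_j$ be the disjoint union of $I_j$ and $T_j$, and set

$$N_j:=\#K_j+2,\qquad \Lambda_j(s):=\log(1+N_js/\delta_j),\qquad c_j:=\tfrac18\,j^{1-2\gamma},\qquad \sigma_j:=c_j\delta_j\log N_j .$$

Since $\log N_j\le Cj$ and $\gamma>5/4$,

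$$\sum_jc_j\le C,\qquad\sum_j\sigma_j^2/\delta_j^2\le C. \tag{6}$$

A *state* is a pair $(z,s)$, where $z\in Z$ and $s$ is a family of nonnegative numbers indexed by $\bigcup_jK_j$. Define

$$S_j(s):=\sum_{k\in T_j}s_k,\qquad E_j(s,s'):=\delta_j\sum_{k\in K_j}(s_k-s'_k)\big(\Lambda_j(s_k)-\Lambda_j(s'_k)\big),$$

$$G\big((z,s),(z',s')\big):=q(z-z')+\sum_{j\ge1}\Big(\tfrac18\big(S_j(s)-S_j(s')\big)^2+c_jE_j(s,s')\Big).$$

If $z,z'\in M$, every term of $G$ is nonnegative.

Give $a\in A$ the state $(w(a),s(a))$, with $s_k(a)$ as in Lemma 3.1 for $k\in I_j$ and $s_k(a)=0$ for $k\in T_j$. In the arguments of $G$, a point will stand for its state.

For $s,s'>0$ we have

$$|s-s'|\le(s+s')|\log s-\log s'|,\qquad |\Lambda_j(s)-\Lambda_j(s')|\le|\log s-\log s'|.$$

So (3) and (4) give $E_j(s(a),s(a'))\le C|a-a'|^2$. By (6), there is $L_0\le C$ such that

$$G(a,a')\le L_0|a-a'|^2\qquad(a,a'\in A). \tag{7}$$

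**Lemma 3.2.** *One can assign states $(z(t),s(t))$ to the remaining points of $B_\infty$, and choose vectors $g_k$ of norm at most one for $k\in\bigcup_jT_j$, so that for all $t,t'\in B_\infty$:*

(i) *$z(t)\in M$ and $z(t)=w(a_0)+\sum_j\sum_{k\in K_j}s_k(t)g_k$;*

(ii) *$G(t,t')\le C|t-t'|^2$;*

(iii) *$\sum_{k\in K_j}s_k(t)\le C\delta_j$ for every $j$.*

**Proof.** Put $L_j=L_{j-1}+4\sigma_j^2/\delta_j^2$. By (6), $L_j\le C$. We treat the points of $T_1,T_2,\dots$ one at a time. Throughout, we preserve (i) and the bounds $\sum_{k\in I_i}s_k\le C\delta_i$ of (3). Coordinates indexed by points not yet treated remain zero.

Suppose that $G(b,b')\le L_{j-1}|b-b'|^2$ on $B_{j-1}$. For $j=1$ this is (7). Let $\chi$ be the characteristic function of $T_j$. While treating $T_j$ we maintain

$$G(b,b')\le \Gamma(b,b'):=L_{j-1}|b-b'|^2+2\sigma_j^2\big(\chi(b)+\chi(b')\big). \tag{8}$$

Let $B$ be the compact set of points that already have states, and let $t\in T_j$ be the next point. For $\theta\in\mathcal P(B)$ put $\bar z_\theta=\int z(b)\,d\theta(b)$. The map $\theta\mapsto\bar z_\theta$ is norm continuous, because $z$ is continuous on $B$. For $h\in Z$ let $U(\theta,h)$ be the state

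$$z=\bar z_\theta+h,\qquad s_t=\|h\|,\qquad s_k=\int s_k(b)\,d\theta(b)\quad(k\ne t).$$

For $i>j$, the $i$-th term in the series for $G(U(\theta,h),b)$ is at most $Ci\delta_i^2$. Thus $G(U(\theta,h),b)$ is jointly continuous. It is also Lipschitz in $h$ on bounded sets, uniformly in $\theta$ and $b$.

Apply (1) to each term of $G$. For the terms of $E_i$, use the form $(\alpha,\beta)\mapsto\alpha\beta$ at the points $(s_k,\Lambda_i(s_k))\in\mathbb R^2$. If $k\ne t$, the new $s_k$ equals its mean, so the first term on the right of (1) vanishes. If $k=t$, both $s_k$ and $\Lambda_j(s_k)$ vanish on $B$. Therefore

$$\int G(U(\theta,h),b)\,d\theta(b)=q(h)+\tfrac18\|h\|^2+c_j\delta_j\|h\|\Lambda_j(\|h\|)+\frac12\iint G\,d\theta\,d\theta. \tag{9}$$

We have $\Lambda_j(s)\le\log N_j+s/\delta_j$ and $c_j\le1/8$. If $\rho(h)\le\varepsilon$, the first three terms on the right of (9) thus add up to at most

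$$\varepsilon-\tfrac14\|h\|^2+\sigma_j\|h\|\le\varepsilon+\sigma_j^2.$$

For the last term, (8) and the Euclidean case of (1) give

$$\frac12\iint G\,d\theta\,d\theta\le L_{j-1}\int|t-b|^2\,d\theta(b)+2\sigma_j^2\int\chi\,d\theta=\int \Gamma(t,b)\,d\theta(b)-2\sigma_j^2 .$$

Apply Lemma 2.2 to $K=\{\bar z_\theta:\theta\in\mathcal P(B)\}$ with $\varepsilon\le\sigma_j^2/2$. By the preceding estimates, the continuous function

$$H(\theta,b):=G\big(U(\theta,h(\bar z_\theta)),b\big)-\Gamma(t,b)$$

satisfies $\int H(\theta,b)\,d\theta(b)\le-\sigma_j^2/2$. Theorem 2.1 gives $\theta$ with $H(\theta,b)\le-\sigma_j^2/2$ for all $b\in B$.

Choose $h'$ within $\varepsilon$ of $h(\bar z_\theta)$ such that $\bar z_\theta+h'\in M$. The bound $R$ in Lemma 2.2 does not depend on $\varepsilon$. So, if $\varepsilon$ is small enough,

$$G(U(\theta,h'),b)\le \Gam(t,b)\qquad\text{for all }b\in B.$$

Give $t$ the state $U(\theta,h')$. Put $g_t=h'/\|h'\|$, or $g_t=0$ if $h'=0$. Then (i), (8) and the bounds on the sums over $I_i$ are preserved.

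Every point of $T_j$ is at distance at least $\delta_j$ from all other points of $B_j$. Once $T_j$ is exhausted, (8) therefore gives $G(b,b')\le L_j|b-b'|^2$ on $B_j$. This completes the induction and proves (i) and (ii).

For (iii), it remains to bound $S_j$. It vanishes on $B_{j-1}$. For $t\in T_j$, choose $b\in B_{j-1}$ with $|t-b|\le C\delta_j$. Then

$$\tfrac18S_j(s(t))^2\le G(t,b)\le C\delta_j^2.$$

At every later point, $S_j$ is an average of earlier values, so the bound persists. □

We can now recover the norm. Let $t\ne t'$ be points of $B_\infty$, and write $s=s(t)$, $s'=s(t')$. The derivative of $\Lambda_j$ at $\alpha$ is $(\delta_j/N_j+\alpha)^{-1}$, so

$$E_j(s,s')\ge\delta_j\sum_{k\in K_j}\frac{(s_k-s'_k)^2}{\delta_j/N_j+s_k+s'_k}.$$

By (iii), the denominators add up to at most $C\delta_j$. The Cauchy–Schwarz inequality yields

$$\sum_{k\in K_j}|s_k-s'_k|\le C\,E_j(s,s')^{1/2}. \tag{10}$$

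Let $n\ge1$ be least with $\delta_n\le|t-t'|$. In the expansion (i), use (10) for $j\le n$ and (iii) for $j>n$. By (ii),

$$\|z(t)-z(t')\|\le C\Big(\sum_{j\le n}\frac1{c_j}\Big)^{1/2}G(t,t')^{1/2}+C\delta_n\le Cn^\gamma|t-t'|\le C\omega_\gamma(|t-t'|).$$

Since $B_\infty$ is dense and $M$ is closed, $z$ extends by continuity to the required map. □

## 4. Proof of Theorem 1.2

Fix $r\in(1,2)$, with conjugate exponent $r'>2$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ with $\int\varphi=0$, scaled so that the Hessian of $(u,y)\mapsto\varphi(u)\sin y$ has norm at most one. Then $|\varphi|\le1$ and $|\nabla\varphi|\le1$. Here constants depend only on $r$ and $\varphi$.

For $m\ge1$, let $\mathcal Q$ be the family of dyadic subsquares of $D$ with sides $2^{-1},\dots,2^{-m}$. If $Q$ has side $\ell_Q$ and lower left corner $u_Q$, put

$$\varphi_Q(u):=\varphi\big((u-u_Q)/\ell_Q\big).$$

The first lemma is an elementary form of the coefficient estimates of Cohen, DeVore, Petrushev and Xu [1].

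**Lemma 4.1.** *If $y\in\ell_{r'}(\mathcal Q)$ and $\|y\|_{r'}\le1$, then $g_y:=\sum_Qy_Q\ell_Q^{-1}\varphi_Q$ is the distributional divergence of a vector field on $\mathbb R^2$ bounded by $C$.*

**Proof.** Let $\Omega$ be a bounded smooth open set with perimeter $P>0$, and put $a_Q=\ell_Q^{-1}\int_\Omega\varphi_Q$. Since $\varphi_Q$ has mean zero, the Poincaré inequality on each square gives

$$\sum_{\ell_Q=\ell}|a_Q|\le CP.$$

The isoperimetric inequality gives $|a_Q|\le\min\{\ell_Q,P^2/\ell_Q\}$. Hence

$$\sum_Q|a_Q|^r\le CP\sum_{j\in\mathbb Z}\min\{2^{-j},2^jP^2\}^{r-1}\le CP^r,$$

and so $|\int_\Omega g_y|\le CP$. By the coarea formula, $|\int g_y\psi|\le C\int|\nabla\psi|$ for every $\psi\in C_c^\infty(\mathbb R^2)$. The Hahn–Banach theorem gives the vector field. □

We need two standard facts about a Lipschitz map $u:D\to\mathbb R^2$. Write $\mathcal J=\det\nabla u$.

First, let $g$ be continuous and $g=\operatorname{div}V$, where $|V|\le\beta$ for a continuous function $\beta$. If $\psi:D\to\mathbb R$ is Lipschitz and vanishes on $\partial D$, then

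$$\Big|\int_D\psi\,g(u)\,\mathcal J\Big|\le\int_D\beta(u)\,|\nabla\psi|\,|\nabla u|. \tag{11}$$

For smooth $V$ this is Stokes' formula for $\psi\,u^*(V_1\,du_2-V_2\,du_1)$. The general case follows by mollifying $V$.

Second, if $u$ is the identity on $\partial D$ and $g$ is continuous with support in $D$, the degree formula gives

$$\int_Dg(u)\,\mathcal J=\int g. \tag{12}$$

**Lemma 4.2.** *For every $m$ there are a finite-dimensional normed space $E$, a lower semicontinuous convex function $f\ge0$ on $E$ with $f(0)=0$, and a linear map $w:\mathbb R^2\to E\times E^*$ with the following properties.*

(i) *Both components of $w$ have norm one. For $u\in\partial D$ we have $w(u)\in\operatorname{gph}\partial f$, and $f$ is at most one at the first component of $w(u)$.*

(ii) *If $z:D\cap4^{-m}\mathbb Z^2\to\operatorname{gph}\partial f$ is $L$-Lipschitz and agrees with $w$ at the boundary points, then $L\ge c\,m^{1/(4r)}$, where $c>0$ does not depend on $m$.*

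**Proof.** Put $\mu=m^{1/(2r)}$. For $u\in\mathbb R^2$ and $\xi\in\ell_r(\mathcal Q)$ define

$$F(u,\xi):=\frac12|u|^2+\frac1m\sum_Q\Big(\frac12\mu^2\xi_Q^2+\ell_Q^2\,\varphi_Q(u)\sin\frac{\mu\xi_Q}{\ell_Q}\Big).$$

In the direction $(\dot u,\dot\xi)$, the second derivative of the term containing $\varphi_Q$ is at least $-|\dot u|^2-\mu^2\dot\xi_Q^2$. It vanishes outside the support of $\varphi_Q$, and each $u$ lies in at most $m$ of these supports. Hence $F$ is convex. Its partial derivatives

$$P_Q(u,\xi):=\frac{\partial F}{\partial\xi_Q}=\frac{\mu^2}{m}\xi_Q+\frac{\mu}{m}\ell_Q\,\varphi_Q(u)\cos\frac{\mu\xi_Q}{\ell_Q} \tag{13}$$

are $C$-Lipschitz in $(u,\xi_Q)$, because $\mu^2\le m$.

Choose a finite subset $\mathcal N$ of the unit ball of $\ell_{r'}(\mathcal Q)$ such that the map

$$\iota:\ell_r(\mathcal Q)\to\ell_\infty(\mathcal N),\qquad(\iota\xi)_y=\langle y,\xi\rangle,$$

satisfies $\|\iota\xi\|_\infty\ge\frac12\|\xi\|_r$. Let $E=\mathbb R^2\oplus_2\ell_\infty(\mathcal N)$. Put $f(u,\iota\xi)=F(u,\xi)$, and $f=+\infty$ at all other points. For $(v,p)\in E^*=\mathbb R^2\oplus_2\ell_1(\mathcal N)$, the inclusion $(v,p)\in\partial f(u,\iota\xi)$ means that

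$$v=\nabla_uF(u,\xi),\qquad \sum_{y\in\mathcal N}p_y\,y_Q=P_Q(u,\xi)\quad(Q\in\mathcal Q). \tag{14}$$

Thus $w(u):=((u,0),(u,0))$ satisfies (i). Taking $u=0$ shows that $f\ge f(0)=0$.

Let $z$ be as in (ii). We may assume $L\le2^m$. Divide each grid square into two triangles and interpolate affinely. We obtain a Lipschitz map $((u,\iota\xi),(v,p))$ on $D$ such that, almost everywhere,

$$|\partial_iu|\le L,\qquad\|\partial_i\xi\|_r\le2L,\qquad\|\partial_ip\|_1\le L\qquad(i=1,2).$$

On $\partial D$, the map $u$ is the identity, while $\xi=0$ and $p=0$. The second relation in (14) holds at the grid points. It therefore holds throughout $D$ with error at most $CL4^{-m}\le C2^{-m}$ for each $Q$.

We estimate in two ways the quantity

$$I:=\sum_Q\int_DP_Q(u,\xi)\,\ell_Q^{-1}\varphi_Q(u)\,\mathcal J .$$

Since $\sum_Q\ell_Q^{-1}|\varphi_Q|\le2^{m+1}$ and $|\mathcal J|\le L^2$, the approximate form of (14) gives

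$$\Big|I-\sum_{y\in\mathcal N}\int_Dp_y\,g_y(u)\,\mathcal J\Big|\le CL^2 .$$

By Lemma 4.1 and (11), each integral here is at most $C\int_D|\nabla p_y||\nabla u|$ in absolute value. Sum over $y$ and use the $\ell_1$ bounds on $\partial_ip$. We get

$$|I|\le CL^2. \tag{15}$$

Next, put $\psi_Q=(\ell_Q/\mu)\big(\cos(\mu\xi_Q/\ell_Q)-1\big)$. This function vanishes on $\partial D$, and $|\nabla\psi_Q|\le|\nabla\xi_Q|$. By (13),

$$I=\frac\mu m\sum_Q\int_D\varphi_Q(u)^2\mathcal J+\frac{\mu^2}m\sum_Q\int_D\Big(\xi_Q\frac{\varphi_Q(u)}{\ell_Q}+\psi_Q\frac{\varphi_Q(u)^2}{\ell_Q}\Big)\mathcal J. \tag{16}$$

By (12), the first term equals $\mu\int\varphi^2$.

Taking gradients of logarithmic potentials shows that $\varphi$ and $\varphi^2$ are divergences of fields bounded by $C(1+|u|)^{-1}$. After rescaling, $\varphi_Q/\ell_Q$ and $\varphi_Q^2/\ell_Q$ are divergences of fields bounded by

$$\beta_Q(u):=C\big(1+|u-u_Q|/\ell_Q\big)^{-1}.$$

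Since $r'>2$, the sum of $\beta_Q(u)^{r'}$ over the squares of any one size is at most $C$. Hence $\sum_Q\beta_Q(u)^{r'}\le Cm$. By (11) and Hölder's inequality, the second term of (16) has absolute value at most

$$C\,\frac{\mu^2}{m}\,m^{1/r'}L^2=CL^2.$$

Together with (15), this gives $\mu\le CL^2$, which is (ii). □

We now place these examples in $X$. Choose positive numbers $\gamma_k<1/4$ increasing to $1/4$. For each $k\ge1$, take $r$ with $1/(4r)>\gamma_k$, and then take $m=m_k$ large. Lemma 4.2 gives $E_k$, $f_k$ and $w_k=(x_k,p_k)$ for which the bound in (ii) implies

$$L\ge4^km_k^{\gamma_k}. \tag{17}$$

Each $E_k$ is 2-isomorphic to a quotient of some $\ell_1^n$. Moreover, every closed finite-codimensional subspace of $X$ contains $\ell_1^n$ uniformly. Indeed, a subspace of codimension at most $l$ in $\ell_1^{n(l+1)}$ contains $n$ disjointly supported unit vectors.

We can therefore choose, inductively, finite-dimensional subspaces $X_k\subset X$ and linear maps $\pi_k:X_k\to E_k$ such that $\|\pi_k\|\le1$ and the image of the unit ball contains the ball of radius $1/4$. At each stage, choose finitely many norm-one functionals that $\frac12$-norm $X_1+\dots+X_k$, and take all later subspaces in their common kernel. On the closed span $Y$ of the $X_k$, the coordinate projections $R_k:Y\to X_k$ then have norm at most four.

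Define

$$f(x):=\sum_k4^{-k}f_k(2^k\pi_kR_kx)\quad(x\in Y),\qquad f(x):=+\infty\quad(x\notin Y).$$

This function is proper, convex and lower semicontinuous. If $p\in\partial f(x)$, varying $x$ in the directions of $X_k$ shows that

$$p|_{X_k}\in2^{-k}\pi_k^*\,\partial f_k(2^k\pi_kR_kx).$$

Hence

$$\Theta_k(x,p):=2^k\big(\pi_kR_kx,\ (\pi_k^*)^{-1}(p|_{X_k})\big)$$

is a $2^{k+2}$-Lipschitz map from $\operatorname{gph}\partial f$ to $\operatorname{gph}\partial f_k$.

Lift $x_k$ through $\pi_k$ to a linear map $\tilde x_k:\mathbb R^2\to X_k$ of norm at most eight. Put

$$x(u):=\sum_k2^{-k}\tilde x_k(u),\qquad p(u):=\sum_k2^{-k}R_k^*\pi_k^*p_k(u)\in Y^*.$$

Extend $p(e_1)$ and $p(e_2)$ to $X$, so that $w=(x,p)$ becomes a linear map into $X\times X^*$. For $u\in\partial D$ the value $f(x(u))$ is finite. Adding the subgradient inequalities for the $f_k$ shows that $w(u)\in\operatorname{gph}\partial f$. Also $\Theta_k(w(u))=w_k(u)$.

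Suppose that $z:D\to\operatorname{gph}\partial f$ equals $w$ on $\partial D$ and has modulus $K\omega_\gamma$, with $0\le\gamma<1/4$. On the grid of mesh $4^{-m_k}$, the map $\Theta_k\circ z$ has Lipschitz constant at most an absolute constant times $K2^km_k^\gamma$. For large $k$ this contradicts (17). □

## 5. Proof of Theorem 1.3

As in the ESM of [8], one step approximately minimizes a convex function with a penalty $K\|\cdot-x\|$. We add a term that makes $\rho$ decrease. Let $J$ denote the duality map $\partial(\frac12\|\cdot\|^2)$, on $X$ or on $X^*$.

**Lemma 5.1.** *Suppose that $0$ and $z$ belong to $\operatorname{gph}\partial f$, and let $0<\tau\le\|z\|/100$. There is $z'\in\operatorname{gph}\partial f$ such that*

$$\|z'-z\|\le9\tau,\qquad\sqrt{\rho(z')}\le\sqrt{\rho(z)}-\tau/16 .$$

**Proof.** By scaling, assume $z=(x,p)$ and $\|z\|=1$. Monotonicity gives $\frac12\le\rho(z)\le1$. Define the convex functions

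$$\alpha(y):=\rho(y,p)-\rho(x,p),\qquad g(y):=f(y)-f(x)-\langle p,y-x\rangle+\tfrac12\big((\alpha(y)+\tau)^+\big)^2 .$$

Then $g\ge0$ and $g(x)=\tau^2/2$. Put $K=\tau/16$. Ekeland's principle [5] gives a point $x'$ that minimizes $g+K\|\cdot-x'\|$ and satisfies

$$g(x')+K\|x'-x\|\le\tau^2/2.$$

Hence $\|x'-x\|\le8\tau$, and $t:=(\alpha(x')+\tau)^+\le\tau$. By the sum and chain rules, there are $j\in J(x')$ and $e\in X^*$, with $\|e\|\le K$, such that

$$p':=p-t(j+p)+e\in\partial f(x').$$

Since $\|j+p\|\le\sqrt2+8\tau$, we have $\|p'-p\|\le2\tau$. Thus $z'=(x',p')$ satisfies $\|z'-z\|\le9\tau$, and $0.91\le\|z'\|\le1.09$.

Take $j^*\in J(p')\subset X^{**}$. The vector $\zeta=j^*+x'$ is a subgradient of $\rho(x',\cdot)$ at $p'$, and $\|\zeta\|\le2$. Since $\langle p',x'\rangle\ge0$,

$$\langle\zeta,j+p'\rangle\ge\|x'\|^2+\|p'\|^2-\|x'\|\|p'\|\ge\tfrac12\|z'\|^2 .$$

It follows that $\langle\zeta,j+p\rangle\ge\frac12(0.91)^2-4\tau\ge\frac14$. Consequently,

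$$\rho(z')-\rho(z)\le\alpha(x')+\langle\zeta,p'-p\rangle\le(t-\tau)-\frac t4+\frac\tau8\le-\frac\tau8 .$$

Since $\frac12\le\rho(z)\le1$, this implies the stated decrease of $\sqrt\rho$. □

To prove the theorem, translate $f$ and subtract a linear functional so that $b=0$. We may assume $a\ne0$. Set $\tau=16\|a\|/n$. Starting at $z_0=a$, apply Lemma 5.1 as long as $\|z_i\|\ge100\tau$. After $i$ steps,

$$\|z_i\|\le\sqrt{2\rho(z_i)}\le\sqrt2\,\|a\|(1-i/n).$$

So the process stops with $i\le n-1$. Take all remaining points equal to $0$. Every step has length at most $100\tau=1600\|a\|/n$, as required.

For the second assertion, scale so that $\|a-b\|=1$, and put $\kappa=1600$. Choose integers $n_0=1,n_1,n_2,\dots$ such that, for $k\ge1$, $n_{k-1}$ divides $n_k$, $n_k\ge2\kappa n_{k-1}$, and

$$\omega(t)\ge\kappa^{k+1}t\qquad\text{for }0<t\le1/n_k .$$

Apply the first assertion repeatedly to consecutive points. This defines $z$ on all the grids $[0,1]\cap n_k^{-1}\mathbb Z$, with values in the graph, so that $z$ is $\kappa^k$-Lipschitz on the $k$-th grid.

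The value at any grid point differs from the value at the last point of the $k$-th grid not exceeding it by at most

$$\sum_{i\ge k}\kappa^{i+1}/n_i\le2\kappa^{k+1}/n_k.$$

For grid points with $1/n_k\le|t-t'|\le1/n_{k-1}$ we therefore have

$$\|z(t)-z(t')\|\le6\kappa^{k+1}|t-t'|.$$

For $k\ge2$ the right side is at most $6\kappa\,\omega(|t-t'|)$. The range $k=1$ only changes the constant. The graph is closed, so $z$ extends by continuity to the required curve. □
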